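# Minimax rates for discriminant analysis with errors in variables: the role of the dominating measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two samples with densities $f$ and $g$ with respect to a known measure $Q=\mu\,dx$ are observed through ordinary smooth additive noise. The aim is to estimate the Bayes set $\{f\ge g\}$ under a margin assumption and a Hölder condition on $f-g$. Loustau and Marteau obtained an upper bound for smooth $\mu$ bounded away from zero. They also proved a lower bound of the same order for another measure and for margin parameters $\alpha\le1$, and conjectured it for all $\alpha$. We show that the optimal rate depends on one more parameter, the exponent $\kappa$ in $Q\{\mu\le s\}\lesssim s^\kappa$. We determine it over locally regular measures for every $\kappa\in(1,\infty]$, every smoothness and every margin. The earlier rate corresponds to $\kappa=2$. Under the hypotheses of the earlier upper bound, it is improved by a power of the sample size whenever $\alpha>0$. The conjecture follows, with a measure that does not depend on the sample size. The optimal classifier does not use $\alpha$, and adapts to the smoothness at a logarithmic cost.

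## 1. Introduction

Let $Q$ be a measure on $\mathbb R^d$ with Lebesgue density $\mu$, and let $f,g$ be probability densities with respect to $Q$. In discriminant analysis with errors in variables, the data are
$$Z_j^{(1)}=X_j^{(1)}+\varepsilon_j^{(1)},\quad j\le n,\qquad Z_j^{(2)}=X_j^{(2)}+\varepsilon_j^{(2)},\quad j\le m .$$
All the variables on the right are independent. The $X_j^{(1)}$ have density $f$, the $X_j^{(2)}$ have density $g$, and the errors have a known Lebesgue density $\eta$. A classifier is a subset $G$ of $K=[0,1]^d$, with risk
$$R_K(G)=\frac12\Big[\int_{K\setminus G}f\,dQ+\int_Gg\,dQ\Big].$$
With $\nu=f-g$, the risk is minimal at $G_K^\star=\{x\in K:\nu(x)\ge0\}$. We write $N=n\wedge m$.

For direct observations, Mammen and Tsybakov [12] showed that a margin assumption leads to rates faster than $N^{-1/2}$. Audibert and Tsybakov [1] combined it with a Hölder condition, and found that the rate depends on whether the design density is bounded below.

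The noisy problem was studied by Loustau and Marteau [10]. For margin parameter $\alpha$, smoothness $\gamma$ and total degree of ill-posedness $\bar\beta$, their rate for the excess risk is
$$N^{-\gamma(\alpha+1)/(\gamma(2+\alpha)+d+2\bar\beta)}.\tag{1.1}$$
Their Theorem 2 gives (1.1) as an upper bound when $\mu$ is $\gamma$-Hölder and bounded below on $K$. Their Theorem 1 gives it as a lower bound for some measure $Q_0$ when $\alpha\le1$, and they conjecture that this restriction is unnecessary. Loustau [9] extended the method to other losses and operators. Conditions on the boundary of $G^\star_K$ are studied in [11].

These two theorems concern different models. The measure built in the proof of the lower bound depends on $N$, and for $\alpha>0$ it is not uniformly bounded below. To our knowledge, the minimax rate for a fixed $Q$ and $\alpha>0$ has remained open, even for the Lebesgue measure.

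In this paper we prove matching bounds for the same measure. Suppose that $\mu$ is locally regular, in a sense that requires no continuity, and that $Q\{\mu\le s\}\lesssim s^\kappa$ on $K$. Put $d_\kappa=d\kappa/(\kappa-1)$. The optimal rate over such measures is
$$N^{-\gamma(\alpha+1)/\Lambda},\qquad \Lambda=2\gamma+d+2\bar\beta+\frac2\kappa\min(\alpha\gamma,d_\kappa),\tag{1.2}$$
as long as $\alpha(\gamma\wedge1)\le d_\kappa$. For larger $\alpha$, the risk decreases faster than any power of $N$. This has three consequences for (1.1).

- Under the hypotheses of [10, Theorem 2] one has $\kappa=\infty$, and the term $\alpha\gamma$ disappears from the denominator.
- The upper bound (1.1) extends to rough and vanishing densities when $\kappa\ge2$. The value $2$ cannot be lowered.
- The conjectured lower bound holds for every $\alpha\ge0$, with a fixed measure.

The parameter $\kappa$ enters because the errors carry observations from regions of high density into regions of low density. Where $\mu\simeq\omega$, the signal is multiplied by $\omega$ but the fluctuations are not reduced. The effective sample size there is $N\omega^2$.

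Several of our tools have earlier sources. The analysis of plug-in rules through pointwise exponential bounds, and the use of disconnected supports in lower bounds, come from [1]. Local polynomial deconvolution appears, in a different form, in [5]. For direct data, tail conditions on the design and design-dependent smoothing are used in [7] and [8]. Spatially inhomogeneous inverse problems are treated in [13], and low-density regions play a comparable part for privatised data in [4]. Heavy-tailed reference densities are classical in deconvolution lower bounds [2, 6].

Section 2 gives the assumptions and the lower bounds. Section 3 presents the classifier and the upper bounds. Section 4 discusses the results, and Section 5 and the Appendix contain the proofs.

## 2. Lower bounds

### 2.1. Model setting

We use the two pseudo-distances
$$d_{f,g}(G_1,G_2)=\int_{G_1\Delta G_2}|\nu|\,dQ,\qquad d_\Delta(G_1,G_2)=Q(G_1\Delta G_2),$$
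and write $d_\square$ for either. The excess risk of $G$ is $\frac12d_{f,g}(G,G_K^\star)$. The first three assumptions are those of [10]. We denote by $\mathcal F[u](\xi)=\int e^{i\xi\cdot x}u(x)\,dx$ the Fourier transform.

**Margin assumption.** For some $\alpha\ge0$ and $c_2,t_0>0$,
$$Q\{x\in K:|\nu(x)|\le t\}\le c_2t^\alpha,\qquad 0<t<t_0 .$$

**Plug-in assumption.** The function $\nu$ belongs to $\Sigma(\gamma,L)$. That is, it has continuous derivatives up to order $\lfloor\gamma\rfloor$, the largest integer strictly below $\gamma$, and its Taylor polynomials of that order satisfy $|\nu(y)-p_{\nu,x}(y)|\le L\|y-x\|^\gamma$.

**Noise assumption.** The density $\eta(x)=\prod_i\eta_i(x_i)$ is bounded and the $\mathcal F[\eta_i]$ do not vanish. For some $\beta_i>1/2$ and all large $|\xi|$,
$$\mathcal C_1|\xi|^{-\beta_i}\le|\mathcal F[\eta_i](\xi)|\le\mathcal C_2|\xi|^{-\beta_i},\qquad|\mathcal F[\eta_i]'(\xi)|\le\mathcal C_3|\xi|^{-\beta_i}.$$

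We put $\bar\beta=\sum_i\beta_i$. The class of pairs $(f,g)$ satisfying the Margin and Plug-in assumptions is $\mathcal F_{\rm plug}(Q)$, and the minimax risk is
$$\mathcal R_\square(Q)=\inf_{\hat G}\sup_{(f,g)\in\mathcal F_{\rm plug}(Q)}\mathbb E_{f,g}\,d_\square(\hat G,G_K^\star).$$

The last assumption concerns $Q$, which is always finite on bounded sets. Let $B(x,h)=x+[-h,h]^d$ and $\mu_h(x)=h^{-d}Q(B(x,2h))$.

**Design assumption.** There exist $\kappa\in(1,\infty]$ and $c_0,c_1>0$ such that:

- (D1) for $Q$-almost every $x\in K$ and all $h\in(0,1]$,
$$\operatorname{Leb}\{y\in K\cap B(x,h):\mu(y)\ge c_0\mu_h(x)\}\ge c_0h^d;$$
- (D2) $Q\{x\in K:\mu(x)\le s\}\le(c_1s)^\kappa$ for $0<s<1/c_1$.

For $\kappa=\infty$, (D2) says that $\mu\ge1/c_1$ $Q$-almost everywhere on $K$, and we set $d_\infty=d$. Condition (D1) asks that $\mu$ be at least of the order of its local average on a fixed fraction of each ball. It allows discontinuities, zeros, poles and holes in the support. Here are three examples.

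- Any locally bounded $\mu$ that is bounded below on $K$ satisfies the assumption with $\kappa=\infty$.
- If $\mu=|F|^a$ with $F$ a nonzero polynomial and $a>0$, then (D1) holds, because all norms on polynomials of a given degree are equivalent. For $\mu(x)=|x_1|^a$ one has $\kappa=1+1/a$.
- If $\int_K\mu^{-1}<\infty$, then (D2) holds with $\kappa=2$.

### 2.2. Lower bounds under the Design assumption

With $\Lambda$ as in (1.2), define
$$\tau_\square=\begin{cases}\gamma\alpha/\Lambda&\text{for }d_\square=d_\Delta,\\[2pt] \gamma(\alpha+1)/\Lambda&\text{for }d_\square=d_{f,g}.\end{cases}$$

**Theorem 1.** *Let the Noise assumption hold. Let $\kappa\in(1,\infty]$, $\gamma>0$ and $\alpha\ge0$ satisfy $\alpha(\gamma\wedge1)\le d_\kappa$. There is a measure $Q_0$, satisfying the Design assumption with exponent $\kappa$, such that*
$$\liminf_{n,m\to\infty}N^{\tau_\square}\,\mathcal R_\square(Q_0)>0 .$$
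*The measure does not depend on $(n,m)$, except in the boundary case $\alpha=d_\kappa<\alpha\gamma$. In that case it depends on $N$, but $c_0$ and $c_1$ do not. Its density is bounded if $\alpha\gamma\le d_\kappa$.*

Since $d_\kappa\to\infty$ as $\kappa\downarrow1$, for any $\alpha$ and $\gamma$ there is $\kappa\in(1,2)$ with $\alpha\gamma\le d_\kappa$. Then $\Lambda\ge\gamma(2+\alpha)+d+2\bar\beta$. This proves the conjecture of [10] for both losses, with a polynomially larger bound when $\alpha>0$.

The measure of Theorem 1 is constructed for the purpose. The next result gives the same bound for familiar measures.

**Theorem 2.** *Let the Noise assumption hold and let $0\le\alpha\le1$. Suppose that one of the following is true.*

*(a) $\mu$ is positive on $\mathbb R^d$ and belongs to some $\Sigma(\gamma,L')$, $\kappa=\infty$, and either $\alpha\gamma\le d$ or $1/\alpha$ is an integer.*

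*(b) $\mu=|F|^a$ for a nonzero polynomial $F$ and $a>0$, the quantity $Q\{x\in K:\mu(x)\le s\}$ is of exact order $s^\kappa$ as $s\to0$ for some $\kappa\in(1,\infty)$, and $\alpha\gamma\le a\kappa$.*

*If the margin constant $c_2$ is large enough, then $\liminf N^{\tau_\square}\mathcal R_\square(Q)>0$.*

Case (a) includes the Lebesgue measure with $\alpha=1$, the value for a transversal crossing of $f$ and $g$, and any $\gamma$.

## 3. Upper bounds

### 3.1. Estimation of $G_K^\star$

An ordinary deconvolution kernel estimates $\nu\mu$, so its bias depends on the smoothness of $\mu$. We use instead a kernel whose moments vanish with respect to $Q$.

Fix an integer $p\ge\lfloor\gamma\rfloor$, and let $W(v)$ be the vector of monomials of degree at most $p$. Let $\chi$ be smooth, with $\mathbf 1_{B(0,1)}\le\chi\le\mathbf 1_{B(0,2)}$. Put
$$\Gamma_{x,h}=\int\chi(v)W(v)W(v)^\top\mu(x+hv)\,dv,\qquad \varphi_{x,h}(x+hv)=h^{-d}\chi(v)W(v)^\top\Gamma_{x,h}^{-1}W(0).$$
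Under (D1), the matrices are invertible for $Q$-almost every $x\in K$. The remaining points can be classified arbitrarily. The deconvolved kernel and the estimator of $\nu(x)$ are
$$\varphi^\eta_{x,h}=\mathcal F^{-1}\Big[\frac{\mathcal F[\varphi_{x,h}]}{\mathcal F[\eta](-\,\cdot)}\Big],\qquad \hat\nu_h(x)=\frac1n\sum_{j=1}^n\varphi_{x,h}^\eta(Z_j^{(1)})-\frac1m\sum_{j=1}^m\varphi^\eta_{x,h}(Z_j^{(2)}).$$
The stochastic error of $\hat\nu_h(x)$ is at most of order
$$s_h(x)=\frac1{\mu_h(x)\sqrt{Nh^{d+2\bar\beta}}}.$$
Let $\mathcal H$ be the set of powers of $1/2$ in $[(\log N/N)^{1/d},1]$. Let $h(x)$ be the smallest $h\in\mathcal H$ with $s_h(x)\le h^\gamma$, or $1$ if there is none. Our classifier is
$$\hat G_{n,m}=\{x\in K:\hat\nu_{h(x)}(x)\ge0\}.\tag{3.1}$$

### 3.2. Upper bound

**Theorem 3.** *Let the Noise and Design assumptions hold. For all $\gamma>0$, $\alpha\ge0$ and $N$ large enough,*
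$$\sup_{(f,g)\in\mathcal F_{\rm plug}(Q)}\mathbb E_{f,g}\,d_\square(\hat G_{n,m},G_K^\star)\le CN^{-\tau_\square}.$$
*If $\alpha(\gamma\wedge1)>d_\kappa$, the right-hand side can be replaced by $C\exp(-cN^{\gamma/\Lambda})$. The constants depend on $Q$ only through $\kappa,c_0,c_1$.*

Theorems 1 and 3 give (1.2). For each measure in Theorem 2, the minimax risk is of exact order $N^{-\tau_\square}$. For instance, (1.1) is the exact minimax rate for $\mu(x)=|x_1|$ when $\alpha\le1$ and $\alpha\gamma\le2$.

If $\kappa\ge2$, then $\Lambda\le\gamma(2+\alpha)+d+2\bar\beta$, so (1.1) is an upper bound for all $\alpha$ and $\gamma$. If $\kappa<2$ and $0<\alpha\gamma\le d_\kappa$, Theorem 1 gives a measure for which no classifier attains (1.1).

### 3.3. Upper bound for unknown smoothness

The bandwidth in [10] depends on $\alpha$ and $\gamma$, and its automatic choice is raised there as a problem. The rule (3.1) is already free of $\alpha$. To remove $\gamma$, we stop at the first scale where the estimate differs significantly from zero. This variant of Lepski's method is used for nearest neighbours in [3].

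Let $\hat h(x)$ be the smallest $h\in\mathcal H$ with $|\hat\nu_h(x)|>(A+1)s_h(x)\sqrt{\log N}$, or $1$ if there is none. Put $\tilde G_{n,m}=\{x\in K:\hat\nu_{\hat h(x)}(x)\ge0\}$.

**Corollary 1.** *Let the Noise and Design assumptions hold, and let $A$ be large enough in terms of $Q,\eta,p,\chi$. For all $\gamma\le p+1$, all $\alpha$ with $\alpha(\gamma\wedge1)\le d_\kappa$, and $N$ large enough,*
$$\sup_{(f,g)\in\mathcal F_{\rm plug}(Q)}\mathbb E_{f,g}\,d_\square(\tilde G_{n,m},G_K^\star)\le C(\log N/N)^{\tau_\square}.$$

## 4. Conclusion

Table 1 compares the exponents. Since $2\bar\beta>d$, the rate (1.2) is faster than $N^{-1/2}$ exactly when
$$\alpha\gamma>\bar\beta+\frac d2+\frac d{\kappa-1}.$$
For a density bounded below, this threshold is half of the value $d+2\bar\beta$ obtained in [10].

| Setting | Denominator $\Lambda$ |
|---|---|
| Bounds of [10] | $2\gamma+d+2\bar\beta+\alpha\gamma$ |
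| $\kappa=\infty$, $\alpha(\gamma\wedge1)\le d$ | $2\gamma+d+2\bar\beta$ |
| $\alpha\gamma\le d_\kappa$ | $2\gamma+d+2\bar\beta+2\alpha\gamma/\kappa$ |
| $\alpha\le d_\kappa<\alpha\gamma$ | $2\gamma+d+2\bar\beta+2d/(\kappa-1)$ |

*Table 1. The rate for the excess risk is $N^{-\gamma(\alpha+1)/\Lambda}$.*

Some questions are not settled here. Outside the ranges of Theorem 2, optimality is proved for the class of measures with exponent $\kappa$, and a particular member may allow a faster rate. When $\alpha<d$ and $\alpha\gamma>d_\kappa$, our least favourable density is unbounded. The classifier uses the knowledge of $Q$ and $\eta$. Finally, we do not show that the logarithm in Corollary 1 is necessary.

## 5. Proofs

The letters $c,C$, and the constants implied by $\lesssim$ and $\simeq$, are positive and independent of $n,m$ and of the scales under consideration. We denote by $C^\gamma$ the usual Hölder space, with $\lfloor\gamma\rfloor$ derivatives and its full norm. Throughout, $N$ is large.

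### 5.1. A common reduction for the lower bounds

Let $h\simeq N^{-1/\Lambda}$, $t=h^\gamma$ and $K'=[-1,2]^d$. Fix an integer $M\ge\Lambda$. Let $T_z$ be the translation $T_zV=V(\cdot-z)$, and define
$$\mathcal D_h=\prod_{i=1}^d(I-T_{he_i})^M,\qquad\varpi(x)=\prod_{i=1}^d\frac1{\pi(1+x_i^2)} .$$
Every measure considered below has $\mu>0$ almost everywhere outside a set $H\subset[-\frac12,\frac12]^d$ with $\|\eta\|_\infty\operatorname{Leb}(H)\le1/2$. In Theorem 2, $H$ is empty.

**Lemma 5.1.** *Let $u_\sigma$, $\sigma\in\{-1,1\}^k$, be bounded in $C^\gamma(K')$, and let $A_1,\dots,A_k\subset K$ be disjoint. Suppose that:*

1. *$Q\{x\in K:|u_\sigma(x)|\le s\}\lesssim s^\alpha$ for all $s>0$;*
2. *$\sigma_ju_\sigma\ge ct$ on $A_j$, and $\sum_jQ(A_j)\ge ct^\alpha$;*
3. *if $\sigma,\sigma'$ differ in one coordinate, then $u_\sigma-u_{\sigma'}$ vanishes outside $K$ and $(u_\sigma-u_{\sigma'})\mu=\mathcal D_hV$, where $V$ is supported in $K$ and*
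$$\|V\|_1\lesssim t\,h^{d+\min(\alpha\gamma,d_\kappa)/\kappa}.$$

*Then $\mathcal R_\square(Q)\ge cN^{-\tau_\square}$, provided $c_2$ is large enough.*

*Proof.* By exchanging the two samples, we may assume $n=N$. Take smooth functions $\zeta_1,\zeta_2$ supported in $K'$, with $\zeta_1=1$ on $K$, $\zeta_2=0$ on $K$ and $\int\zeta_2\,dQ=1$. Define
$$\nu_\sigma=\lambda\Big(\zeta_1u_\sigma-\zeta_2\int\zeta_1u_\sigma\,dQ\Big),\qquad g=\frac1{z}\Big(\frac{\varpi\mathbf 1_{H^c}}{\mu}+\mathbf 1_{K'}\Big),\qquad f_\sigma=g+\nu_\sigma .$$
Here $z$ normalises $g$, and the quotient is zero where $\mu=0$. For a small constant $\lambda>0$, we have $\nu_\sigma\in\Sigma(\gamma,L)$ and $|\nu_\sigma|\le1/z$. Thus $f_\sigma$ is a density and $f_\sigma\mu\ge\varpi\mathbf 1_{H^c}/z$. By condition 1, the pair $(f_\sigma,g)$ lies in $\mathcal F_{\rm plug}(Q)$ for large $c_2$.

The law of the second sample does not depend on $\sigma$. Each $Z_j^{(1)}$ has density $q_\sigma=(f_\sigma\mu)*\eta$. Choose $R$ with $\mathbb P(\|\varepsilon\|\le R)\ge3/4$. For every $x$ we have $\mathbb P(x-\varepsilon\in H)\le1/2$. With probability at least $1/4$, therefore, $x-\varepsilon\notin H$ and $\varpi(x-\varepsilon)\ge c\varpi(x)$. Hence $q_\sigma\ge c\varpi$.

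Since $\int\mathcal D_hV=0$, the integral $\int\zeta_1u_\sigma\,dQ$ does not depend on $\sigma$. For neighbouring $\sigma,\sigma'$, this gives $q_\sigma-q_{\sigma'}=\lambda\mathcal D_hV*\eta$. By Lemma A.2,
$$\int(\sqrt{q_\sigma}-\sqrt{q_{\sigma'}})^2\lesssim h^{2\bar\beta-d}\|V\|_1^2+h^M\lesssim h^\Lambda\lesssim1/n .$$
Le Cam's inequality [14, Section 2.4] now yields
$$\int q_\sigma^{\otimes n}\wedge q_{\sigma'}^{\otimes n}\ge\tfrac12\Big(\int\sqrt{q_\sigma q_{\sigma'}}\Big)^{2n}\ge c .$$
We finish by Assouad's argument. A point $x\in A_j$ belongs to the Bayes set if and only if $\sigma_j=1$. Pairing the vectors that differ only in coordinate $j$ shows that any classifier errs at $x$ with probability at least $c$, on average over $\sigma$. Integrating over $\bigcup_jA_j$ and using condition 2 gives $\mathcal R_\Delta\ge ct^\alpha$ and $\mathcal R_{f,g}\ge ct^{1+\alpha}$. ∎

If $Q$ is multiplied by a small constant, the same functions $\nu_\sigma$ remain admissible and their margin constant is multiplied by that constant. For Theorem 1 it is therefore enough to treat large $c_2$.

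Let $\vartheta$ be smooth, supported in $(0,1)^d$ and equal to $1$ on $[\frac13,\frac23]^d$. Put $\psi=\mathcal D_1\vartheta$ and $E=\mathbb Z^d+[\frac13,\frac23]^d$. Then $\psi$ is supported in $(0,M+1)^d$, takes integer values on $E$, and equals $1$ on $[\frac13,\frac23]^d$. A *block* is a cube $S=x_0+h[-1,M+2]^d$ contained in $K$.

**Lemma 5.2.** *Let $S_j=x_j+h[-1,M+2]^d$, $j\le k$, be blocks with disjoint interiors. Let $\omega\lesssim t^{\alpha/\kappa}$ satisfy $k\omega h^d\simeq t^\alpha$. Suppose that either*

*(A) $\alpha\le1$, $\mu\simeq\omega$ on the blocks, and the functions $\omega/\mu(x_j+h\,\cdot)$ are bounded in $C^\gamma([-1,M+2]^d)$; or*

*(B) $\mu=\omega\mathbf 1_E((\cdot-x_j)/h)$ on each $S_j$.*

*Suppose also that some $w\ge0$, bounded in $C^\gamma(K')$, vanishes on the blocks and satisfies $Q\{x\in K:w(x)\le s\}\lesssim s^\alpha$ for $s\ge t$. Then the conclusion of Lemma 5.1 holds.*

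*Proof.* By Sard's theorem, choose $b\in(0,1/2)$ such that $\pm b$ are regular values of $\psi$. Then
$$\operatorname{Leb}\{v\in[-1,M+2]^d:|b\pm\psi(v)|\le s\}\lesssim s,\qquad s>0.\tag{5.1}$$
Let $\zeta$ be smooth, $[0,1]$-valued, equal to $1$ on $[0,M+1]^d$ and supported in $(-1,M+2)^d$. Write $\zeta_j,\psi_j,\vartheta_j$ for these functions evaluated at $(\cdot-x_j)/h$. Put $r=\omega/\mu$ in case (A) and $r=1$ in case (B). Define
$$u_\sigma=b\Big(t+w+t\sum_j(r-1)\zeta_j\Big)+t\sum_j\sigma_jr\psi_j .$$
The terms with different $j$ have disjoint supports and $t=h^\gamma$, so the $u_\sigma$ are bounded in $C^\gamma(K')$.

Outside the blocks $u_\sigma=b(t+w)$, and condition 1 of Lemma 5.1 holds there by the assumption on $w$. On $S_j$,
$$u_\sigma=t(1-\zeta_j+r\zeta_j)(b+\sigma_j\psi_j),\qquad1-\zeta_j+r\zeta_j\simeq1 .$$
In case (A), (5.1) bounds the mass of $\{|u_\sigma|\le s\}$ in the blocks by $Ct^\alpha\min(1,s/t)\le Cs^\alpha$. In case (B), the blocks have mass $O(t^\alpha)$, and $|u_\sigma|\ge bt$ at $Q$-almost all of their points. This proves condition 1.

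Condition 2 holds with $A_j=x_j+h[\frac13,\frac23]^d$. Condition 3 holds with $V=\pm2t\omega\vartheta_j$ in case (A). In case (B) it holds with $V=\pm2t\omega\mathbf 1_{A_j}$, by the periodicity of $E$. In both cases $\|V\|_1\lesssim t\omega h^d$. ∎

### 5.2. Proof of Theorem 1

If $\alpha=0$, then $\tau_\square$ does not depend on $\kappa$, and Theorem 2(a) applies to the Lebesgue measure. Assume $\alpha>0$. Write $e=d_\kappa$, so that $e-d=e/\kappa$.

#### 5.2.1. Construction of $Q_0$

Let $\varrho_i=4^{-i}$. Fix a large $i_0$ and let $H=B(0,\varrho_{i_0})$. The density $\mu$ of $Q_0$ equals $1$ outside $H$. Inside $H$, it vanishes except on the cubes $I_i=[\varrho_i,2\varrho_i]^d$, $i>i_0$.

*Case I: $\alpha\gamma\le e$.* Put
$$h_i=\frac{\varrho_i}{(M+3)\lceil\varrho_i^{1-e/(\alpha\gamma)}\rceil}\simeq\varrho_i^{e/(\alpha\gamma)},\qquad\mu(x)=\varrho_i^{e-d}\,\mathbf 1_E(x/h_i)\quad\text{on }I_i .$$

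*Case II: $\alpha\le e<\alpha\gamma$.* Here $\gamma>1$. Put
$$\theta=\frac{\alpha\gamma-e}{\gamma-1}\in(0,\alpha],\qquad h_i=\frac{\varrho_i}{M+1},\qquad t_i=h_i^\gamma .$$
Let $x_i=(\varrho_i,\dots,\varrho_i)$ and $z_i=x_i+(h_i/3,\dots,h_i/3)$. The *principal chain* of $I_i$ consists of the cubes
$$z_i+[\rho,2\rho]^d,\qquad\rho\in\{t_i,4t_i,16t_i,\dots\},\quad\rho\le h_i/6 .$$
It is nonempty for $i_0$ large. Give the cube of side $\rho$ a constant density, with total mass
$$h_i^e(\rho/h_i)^\theta=t_i^\alpha(\rho/t_i)^\theta .\tag{5.2}$$
On $I_i$, let $Q_0$ be the sum of the translates of this measure by the vectors of $h_i\{0,\dots,M\}^d$.

In both cases, given $N$, choose $i=i(N)$ with $h_i\simeq N^{-1/\Lambda}$ and take $h=h_i$. This is possible because consecutive $h_i$ are comparable. In the boundary case $\alpha=e<\alpha\gamma$, chains are placed only in $I_{i(N)}$, and each other $I_l$ carries the constant density $\varrho_l^{e-d}$.

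#### 5.2.2. Check of the Design assumption

In every case $Q_0(I_i)\simeq\varrho_i^e$, and $\mu\ge c\varrho_i^{e-d}$ on a fixed fraction of $I_i$. In particular $Q_0(B(0,r))\lesssim r^e$ for $r\le3$.

We verify (D1) at a point $x\in K$ with $\mu(x)>0$, for a radius $r\le1$.

- Let $x\notin H$. Then $\mu=1$ on a fixed fraction of $K\cap B(x,r)$. Also $\mu_r(x)\lesssim1$, because the $I_i$ are at a fixed positive distance from $H^c$.
- Let $x\in I_i$ and $r\ge2\varrho_i$. Then $\mu_r(x)\lesssim r^{e-d}$, and $B(x,r)$ contains some $I_l$ with $\varrho_l\simeq r$.
- Let $x\in I_i$ and $r<2\varrho_i$, where $I_i$ carries no chains. Then $\mu_r(x)\lesssim\varrho_i^{e-d}$, and $\mu=\varrho_i^{e-d}$ on a subset of $I_i\cap B(x,r)$ of volume at least $cr^d$.
- Let $x$ lie in a chain cube of $I_i$ with side $\rho$, and let $r<2\varrho_i$. Put $\rho'=\rho\vee r$. The ball $B(x,r)$ contains a cube of side $cr$ that lies in a chain cube of side $\simeq\rho'$. There $\mu\simeq h_i^{e-\theta}\rho'^{\,\theta-d}$. The same quantity bounds $\mu_r(x)$ up to a constant. Indeed, for $r<\rho/4$ the ball $B(x,2r)$ meets only one cube, and for larger $r$ one sums the geometric sequence (5.2).

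We turn to (D2). In Case I, and in Case II with $\theta\le d$, we have $\mu\ge c\varrho_i^{e-d}$ wherever $\mu>0$ in $I_i$. This settles $\kappa=\infty$, for which $e=d$ and $\theta\le d$. For finite $\kappa$, it is enough to note that the cubes with $\varrho_i^{e-d}\lesssim s$ have total mass $O(s^\kappa)$.

There remains Case II with $\theta>d$. The $I_i$ with $h_i^{e-d}\le s$ again have total mass $O(s^\kappa)$. In any other $I_i$, a chain cube has density $h_i^{e-d}(\rho/h_i)^{\theta-d}$. Hence
$$Q_0(I_i\cap\{\mu\le s\})\lesssim h_i^e\Big(\frac s{h_i^{e-d}}\Big)^{\theta/(\theta-d)}=s^\kappa\Big(\frac s{h_i^{e-d}}\Big)^{\theta/(\theta-d)-\kappa}.$$
If $\alpha<e$, then $\theta<e$ and $\theta/(\theta-d)>e/(e-d)=\kappa$. The sum over $i$ is then geometric and is $O(s^\kappa)$. If $\alpha=e$, the last exponent is zero, but only one $I_i$ carries chains. This proves (D2).

#### 5.2.3. The lower bound

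Let $i=i(N)$.

In Case I, tile $I_i$ by blocks. They satisfy (B) with $\omega=\varrho_i^{e-d}\simeq t^{\alpha/\kappa}$, and $k\omega h^d\simeq\varrho_i^e\simeq t^\alpha$. Take $w(y)=\sum_l(y_l-2\varrho_i)_+^\gamma$. For $t\le s\le1$,
$$Q_0\{y\in K:w(y)\le s\}\lesssim(\varrho_i+s^{1/\gamma})^e\lesssim s^\alpha,$$
since $e\ge\alpha\gamma$. For $s>1$ the bound is trivial. Lemma 5.2 applies.

In Case II we use Lemma 5.1 with $k=1$. Let $\ell(x)$ be the mean of the coordinates of $x-z_i$, and put
$$u_1=\ell,\qquad u_{-1}=\ell-3t\,\psi((\cdot-x_i)/h).$$
On the principal chain, $u_{-1}=\ell-3t$. Let $A_1$ be its smallest cube. There $u_1\ge t$ and $u_{-1}\le-t$, and $Q_0(A_1)=t^\alpha$. This is condition 2.

For condition 1, we go through the support of $Q_0$ in $K$.

- On the principal cube of side $\rho$, we have $|u_{\pm1}|\ge\rho/4$. Its mass is at most $\rho^\alpha$, by (5.2) and $\theta\le\alpha$.
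- On the other chains of $I_i$, we have $|u_{\pm1}|\ge h/d-Ct\ge ch$. Their mass is $O(h^e)=O(h^\alpha)$.
- On $I_l$ with $l\ne i$, we have $|u_{\pm1}|\ge c\varrho_l$. The mass is $O(\varrho_l^\alpha)$.
- On $K\setminus H$, we have $|u_{\pm1}|\ge c$.

Summing geometric series gives condition 1. Finally, $(u_1-u_{-1})\mu=\mathcal D_hV$, where $V$ is $3t$ times the density of the principal chain. Thus $\|V\|_1\lesssim th^e=th^{d+e/\kappa}$, which is condition 3. ∎

### 5.3. Proof of Theorem 2

*Case (a) with $\alpha\gamma\le d$.* Put $\varrho=\frac12t^{\alpha/d}+(M+3)h$, so that $\varrho\simeq t^{\alpha/d}$. Place $k\simeq(\varrho/h)^d$ blocks in $[0,\varrho]^d$. They satisfy (A) with $\omega=1$. For $w(x)=\sum_l(x_l-\varrho)_+^\gamma$ and $t\le s\le1$, the set $\{w\le s\}\cap K$ has mass at most $C(\varrho+s^{1/\gamma})^d\lesssim s^\alpha$. Lemma 5.2 applies.

*Case (a) with $\alpha=1/l$ and $\alpha\gamma>d$.* Here the integer $l$ is smaller than $\gamma$. Take $k\simeq h^{1-d}$ blocks with disjoint interiors, whose base points $x_j$ have first coordinate $(1-h)/2$. Put
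$$u_\sigma(y)=(y_1-\tfrac12)^l+t\sum_j\sigma_j\psi_j(y)/\mu(y).$$
The $l$-th derivatives of the second term are $O(h^{\gamma-l})$, so $\partial_1^lu_\sigma\ge1/2$.

On a line parallel to the first axis, suppose that $\{|u_\sigma|\le s\}\cap K$ has length $\delta>0$. It contains $l+1$ points at mutual distances at least $c\delta$. The divided difference of $u_\sigma$ at these points is at least $1/(2\,l!)$ and at most $Cs\delta^{-l}$. So $\delta\lesssim s^{1/l}$, which gives condition 1 of Lemma 5.1.

Condition 2 holds for the sets
$$A_j=\big\{y\in x_j+h[\tfrac13,\tfrac23]^d:|y_1-\tfrac12|^l\le t/(2\max\nolimits_K\mu)\big\},$$
each of mass $\simeq t^{1/l}h^{d-1}$. Condition 3 holds with $V=\pm2t\vartheta_j$.

*Case (b).* We have $Q(K\cap\{|F|\le\varrho\})\simeq\varrho^{a\kappa}$ for small $\varrho$. For a large constant $C_1$, the layer $K\cap\{\varrho/C_1\le|F|\le\varrho\}$ therefore also has mass $\simeq\varrho^{a\kappa}$.

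Take $\varrho=ct^{\alpha/(a\kappa)}+C_2h$, with $c$ small and $C_2$ large. Since $\alpha\gamma\le a\kappa$, we have $\varrho^{a\kappa}\simeq t^\alpha$. Choose $h$ so that blocks tile $K$, and keep those that meet the layer. As $F$ is Lipschitz on $K$, we have $\varrho/(2C_1)\le|F|\le2\varrho$ on them. Their total mass is thus $\simeq t^\alpha$.

All derivatives of $F(x_j+h\,\cdot)/\varrho$ are bounded, so (A) holds with $\omega=\varrho^a\simeq t^{\alpha/\kappa}$. Take $w=(F-2\varrho)_+^\gamma+(-F-2\varrho)_+^\gamma$. For $t\le s\le1$, the set $\{w\le s\}\cap K$ has mass at most $C(\varrho+s^{1/\gamma})^{a\kappa}\lesssim s^\alpha$. Lemma 5.2 applies. ∎

### 5.4. Proof of Theorem 3

Since $\int|\nu|\,dQ\le2$, we have $Q(K)\le c_2(t_0/2)^\alpha+4/t_0$. After enlarging $c_2$, the Margin assumption therefore holds for all $t>0$. Below, $x\in K$ is a point of the support of $Q$ at which (D1) holds.

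#### 5.4.1. A pointwise inequality

Consider polynomials $P$ of degree at most $p$ whose coefficient vector has norm one. By compactness, $\operatorname{Leb}\{v\in B(0,1):|P(v)|\le s\}$ tends to $0$ with $s$, uniformly in $P$. Hence
$$\int_A|P|\ge c\quad\text{and}\quad\int_AP^2\ge c\qquad\text{if }A\subset B(0,1),\ \operatorname{Leb}(A)\ge c_0 .\tag{5.3}$$
By (D1), the smallest eigenvalue of $\Gamma_{x,h}$ is at least $c\mu_h(x)$. It follows that, for every $l$,
$$\int|\varphi_{x,h}|\,dQ\le C,\qquad|\mathcal F[\varphi_{x,h}](\xi)|\le C_l\,\mu_h(x)^{-1}(1+h\|\xi\|)^{-l}.$$

Fourier inversion gives $\mathbb E\varphi^\eta_{x,h}(y+\varepsilon)=\varphi_{x,h}(y)$, so $\mathbb E\hat\nu_h(x)=\int\varphi_{x,h}\nu\,dQ$. By construction, $\int\varphi_{x,h}P\,dQ=P(x)$ for every polynomial of degree at most $p$. Taking $P=p_{\nu,x}$ yields
$$|\mathbb E\hat\nu_h(x)-\nu(x)|\le C_bh^\gamma.\tag{5.4}$$

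The Noise assumption implies $|\mathcal F[\eta](\xi)|^{-1}\lesssim(1+\|\xi\|)^{\bar\beta}$. Thus
$$\|\varphi^\eta_{x,h}\|_2^2\lesssim\mu_h(x)^{-2}h^{-d-2\bar\beta},\qquad\|\varphi^\eta_{x,h}\|_\infty\lesssim\mu_h(x)^{-1}h^{-d-\bar\beta}.$$
The observations have densities bounded by $\|\eta\|_\infty$. Bernstein's inequality, applied to each sample, gives
$$\mathbb P\big(|\hat\nu_h(x)-\mathbb E\hat\nu_h(x)|>zs_h(x)\big)\le4\exp\big(-c\min(z^2,z\sqrt{Nh^d})\big),\qquad z>0.\tag{5.5}$$

By Lemma A.1(i), $s_1(x)\le1$ for large $N$. Hence $s_{h(x)}(x)\le h(x)^\gamma$. Also $Nh(x)^d\ge1$. An error at $x$ requires $|\hat\nu_{h(x)}(x)-\nu(x)|\ge|\nu(x)|$. By (5.4) and (5.5),
$$\mathbb P(x\in\hat G_{n,m}\Delta G_K^\star)\le C\exp\big(-c|\nu(x)|/h(x)^\gamma\big).\tag{5.6}$$

#### 5.4.2. Control of the bandwidth

Let $h_*=N^{-1/\Lambda}$ and $t=h_*^\gamma$. Since $\Lambda>d$, we have $\min\mathcal H=o(h_*)$. For $h\in\mathcal H$,
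$$h(x)>h\quad\Longrightarrow\quad\mu_h(x)<(Nh^{2\gamma+d+2\bar\beta})^{-1/2}.\tag{5.7}$$

Suppose first that $\alpha\gamma\ge d_\kappa$ or $\kappa=\infty$. Then $\Lambda=2\gamma+d+2\bar\beta+2(d_\kappa-d)$. By Lemma A.1(i), the right side of (5.7) forces $Nh^\Lambda\le C$. Hence $h(x)\le Ch_*$ for $Q$-almost every $x\in K$.

In the remaining case, Lemma A.1(ii) and (5.7) give
$$Q\{x\in K:h(x)>h\}\lesssim t^\alpha(h_*/h)^{\kappa(\gamma+d/2+\bar\beta)},\qquad h\in\mathcal H.$$
The exponent on the right exceeds $\gamma$, so we may sum over dyadic $h\ge h_*$. In both cases, the set $J=\{x\in K:h(x)>Ch_*\}$ satisfies
$$Q(J)\lesssim t^\alpha,\qquad\int_Jh(x)^\gamma\,dQ(x)\lesssim t^{1+\alpha}.\tag{5.8}$$

#### 5.4.3. Conclusion of the proof

Let $i=0$ for $d_\Delta$ and $i=1$ for $d_{f,g}$. By (5.6), the risk is at most
$$C\int_K|\nu(x)|^i\exp\big(-c|\nu(x)|/h(x)^\gamma\big)\,dQ(x).$$
The integrand is at most $Ch(x)^{i\gamma}$, so $J$ contributes $O(t^{\alpha+i})$ by (5.8). Split $K\setminus J$ into the sets $\{lt\le|\nu|<(l+1)t\}$. By the Margin assumption, they contribute at most
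$$C\sum_{l\ge0}\big((l+1)t\big)^{\alpha+i}e^{-cl}\lesssim t^{\alpha+i}=N^{-\tau_\square}.$$

Now let $\alpha(\gamma\wedge1)>d_\kappa$. We have $\int_K|p_{\nu,x}|\,dQ\le2+CQ(K)$. By (5.3), (D1) with $h=1$, and $\mu_1(x)\ge c$, the coefficients of $p_{\nu,x}$ are bounded. Therefore $|\nu(y)-\nu(x)|\lesssim\|y-x\|^{\gamma\wedge1}$ for $y\in K$.

If $|\nu(x)|\le r^{\gamma\wedge1}$ for some $r\le1$, then (D1), Lemma A.1(i) and the Margin assumption give
$$cr^{d_\kappa}\le Q(K\cap B(x,r))\le Cr^{\alpha(\gamma\wedge1)}.$$
This is impossible for $r$ below a fixed constant. So $|\nu|\ge c$ $Q$-almost everywhere on $K$. Since $\alpha\gamma>d_\kappa$, we also have $h(x)\le Ch_*$, and (5.6) gives the exponential bound. ∎

### 5.5. Proof of Corollary 1

Let $A\ge1$. Since $Nh^d\ge\log N$ on $\mathcal H$, (5.5) shows that, outside an event of probability $CN^{-cA}\log N$,
$$|\hat\nu_h(x)-\mathbb E\hat\nu_h(x)|\le As_h(x)\sqrt{\log N}\qquad\text{for all }h\in\mathcal H.$$
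Assume that these inequalities hold. Let $h^\circ(x)$ be the smallest $h\in\mathcal H$ with $s_h(x)\sqrt{\log N}\le C_bh^\gamma$.

For $h<h^\circ(x)$, (5.4) shows that $|\hat\nu_h(x)-\nu(x)|$ is below the threshold $(A+1)s_h(x)\sqrt{\log N}$. If the procedure stops at such an $h$, the sign is correct. At $h=h^\circ(x)$, both the error and the threshold are at most $(A+1)C_bh^\gamma$. If $|\nu(x)|$ exceeds twice this quantity, the procedure stops at $h^\circ(x)$ at the latest, again with the correct sign.

Hence (5.6) holds for $\tilde G_{n,m}$, with $h^\circ(x)$ in place of $h(x)$ and an additional term $CN^{-cA}\log N$. Moreover, $h^\circ$ satisfies (5.7) with $N$ replaced by $C_b^2N/\log N$. Sections 5.4.2 and 5.4.3 then bound the risk by
$$C(\log N/N)^{\tau_\square}+CN^{-cA}\log N .$$
In the stated range $\tau_\square\le(1+d_\kappa)/2$, because $\Lambda>2\gamma+2$. The second term is therefore negligible for a value of $A$ that does not depend on $\alpha$, $\gamma$ or $L$. ∎

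## Appendix

**Lemma A.1.** *Let the Design assumption hold and let $h\in(0,1]$.*

*(i) At every point $x\in K$ of the support of $Q$ where (D1) holds, $\mu_h(x)\ge ch^{d_\kappa-d}$.*

*(ii) If $\kappa<\infty$, then $Q\{x\in K:\mu_h(x)\le s\}\le C(1+Q(K))s^\kappa$ for all $s>0$.*

*Proof.* By Markov's inequality, the subset of $B(x,h)$ where $\mu>2\mu_h(x)/c_0$ has volume at most $c_0h^d/2$. Remove it from the set in (D1). What remains has volume at least $c_0h^d/2$ and density at least $c_0\mu_h(x)$. Thus
$$Q(B(x,2h))=h^d\mu_h(x)\le\frac2{c_0^2}\,Q\{y\in K\cap B(x,h):\mu(y)\le2\mu_h(x)/c_0\}.\tag{A.1}$$
By (D2) and $\mu_h(x)>0$, either $\mu_h(x)\ge c$, or $\kappa<\infty$ and $h^d\mu_h(x)\lesssim\mu_h(x)^\kappa$. Since $d/(\kappa-1)=d_\kappa-d$, this proves (i).

For (ii), it is enough to consider small $s$. Among the points as in (i) with $\mu_h(x)\le s$, choose a maximal family whose balls $B(x,h)$ are disjoint. The doubled balls cover all such points. Summing (A.1) over the family bounds their mass by $CQ\{y\in K:\mu(y)\le2s/c_0\}\lesssim s^\kappa$. ∎

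**Lemma A.2.** *Let the Noise assumption hold, and let $M\ge1+\max_i\beta_i$ and $h\le1$. Let $V$ be integrable and supported in $K$. If two probability densities satisfy $q\ge c\varpi$ and $q-q'=\mathcal D_hV*\eta$, then*
$$\int(\sqrt q-\sqrt{q'})^2\lesssim h^{2\bar\beta-d}\|V\|_1^2+h^M\|V\|_1 .$$

*Proof.* Let the bounds of the Noise assumption hold for $|\xi|\ge T$. Let $\phi$ be a real Schwartz function on $\mathbb R$ with $\mathcal F[\phi]=1$ on $[-T-1,T+1]$. Put $\eta^\sharp=\bigotimes_i(\eta_i-\eta_i*\phi)$, and write
$$q-q'=R_1+R_2,\qquad R_1=\mathcal D_hV*\eta^\sharp .$$

The difference $\eta-\eta^\sharp$ is a finite sum of tensor products of integrable functions, each containing a factor $\eta_i*\phi$. Since $\|(I-T_h)^M\phi\|_1\le h^M\|\phi^{(M)}\|_1$, we get $\|R_2\|_1\lesssim h^M\|V\|_1$.

Next, $\mathcal F[R_1](\xi)=\mathcal F[V](\xi)\prod_im_i(\xi_i)$, where
$$m_i(\xi)=(1-e^{ih\xi})^M\,\mathcal F[\eta_i](\xi)\,(1-\mathcal F[\phi](\xi)).$$
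The function $m_i$ vanishes on $[-T-1,T+1]$ and satisfies
$$|m_i(\xi)|+|m_i'(\xi)|\lesssim\min(1,h|\xi|)^{M-1}|\xi|^{-\beta_i}.$$
As $1/2<\beta_i\le M-1$, this gives $\|m_i\|_2^2+\|m_i'\|_2^2\lesssim h^{2\beta_i-1}$. All derivatives of $\mathcal F[V]$ are bounded by $\|V\|_1$. By Plancherel's formula,
$$\int\frac{R_1^2}\varpi=C\sum_{a\in\{0,1\}^d}\|\partial^a\mathcal F[R_1]\|_2^2\lesssim h^{2\bar\beta-d}\|V\|_1^2 .$$

Finally, $(\sqrt q-\sqrt{q'})^2$ is bounded both by $(q-q')^2/q$ and by $|q-q'|$. Use the first bound where $|R_2|\le|R_1|$ and the second elsewhere. This gives $(\sqrt q-\sqrt{q'})^2\le4R_1^2/q+2|R_2|$, and the lemma follows by integration. ∎
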